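# Cloning versus Width in Translations from Extensive Form Games to Open Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capucci, Ghani, Ledent and Nordvall Forsberg translate an imperfect information game into an open game with agency by cloning one move to every node of an information set. We determine how far this cloning can be reduced. We consider finite games without chance, in pure strategies. Arenas are built from deterministic lenses by sequential composition, parallel composition, choice and cloning, and rewards are read from the final coutility.

Fix $k$ and let each move be sent to at most $k$ places. Preserving the strategy profiles and Nash equilibria of a game with $n$ decision nodes then takes interfaces of $n^{1/(4k)}$ bits in the worst case, up to a factor logarithmic in the size of the tree. Under perfect recall, with any fixed number of players above $(4k+1)^2$, the exponent is $1/(4k+1)$. Thus no bounded amount of cloning retains the logarithmic interfaces of the original translation, although $O(\log n)$ copies of each move do.

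## 1 Introduction

A compositional description of a game is most useful when its parts interact through small interfaces. In open games [7] these interfaces are wires, which carry moves forwards and utilities backwards. Open games with agency [4] add reparametrisation, which can tie together decisions lying far apart in a diagram.

The translation of extensive form games in [4] uses both devices. It first creates one decision for each node of a tree $T$, joined by interfaces of $O(\log|T|)$ bits. It then reparametrises along a lens $\mathsf{clone}$, which sends the move chosen at an information set to all of its nodes. This second step bypasses the interfaces, and it may copy a move a great many times. Could a better translation avoid it, or manage with a few copies?

We answer this for the class of translations defined in Section 3. They may use arbitrary lenses between finite sets and may arrange the decisions in any order. They must keep the pure strategy profiles and Nash equilibria of the game. Say that a translation has *$k$ copies* if no move is sent to more than $k$ places, and call the number of bits in its largest interface its *width*. For finite games without chance having $n$ decision nodes, we prove the following.

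- For fixed $k$, every game has a translation with $k$ copies and width $O(n^{1/(4k)}\log|T|)$. Some games require width $\Omega(n^{1/(4k)})$.
- For fixed $k$ and a fixed number of players, perfect recall improves the upper bound to $O(n^{1/(4k+1)}\log|T|)$. Some games with perfect recall and $(4k+1)^2+1$ players require width $\Omega(n^{1/(4k+1)})$.
- Logarithmic width is achievable with $k$ copies for all games of depth at most $4k+1$, but not for all games of depth $4k+2$. Without cloning, the boundary lies between five and six moves.
- Logarithmic width is always achievable with $O(\log n)$ copies. Even polylogarithmic width can require $\Omega(\sqrt{\log|T|/\log\log|T|})$ copies, for games with perfect recall and a growing number of players.

The factor four has a structural explanation. Parallel composition lets an arena hold a move and use it a second time, and the backward part of a lens repeats both uses. Our lower bounds show that no arrangement of the operators achieves a better exponent.

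We know of no earlier quantitative lower bound for translations into open games. Jakobsen, Sørensen and Conitzer [9] study the underlying qualitative obstacle: information sets need not admit a chronological order. Our width is modelled on the monoidal width of Di Lavore and Sobociński [5].

The closest technical results concern oblivious branching programs [1, 2] and multi-pass streaming [8]. We borrow the use of pointer chasing [10, 11], and the idea of restricting to variables with a common pattern of occurrences [1, 3]. Those bounds do not apply directly, for two reasons. A narrow arena can hold unboundedly many moves in nested parallel compositions, and a translation that preserves equilibria need not compute the payoffs.

**Outline of the paper.** Sections 2 and 3 describe the games and the translations. Section 4 constructs translations with few copies, and Section 5 proves the lower bounds. Section 6 discusses their scope and what remains open.

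**Notation.** We put $[N]=\{0,\dots,N-1\}$, take logarithms in base two, and write $L;L'$ for $L$ followed by $L'$.

## 2 Extensive form games

A *game* $T$ with players $P$ is a finite tree whose leaves carry payoff vectors in $\mathbb R^P$ and whose decision nodes are partitioned into information sets $i\in I$. Each $i$ belongs to one player and has a nonempty set of moves $M_i$, which indexes the children of every node in $i$.

A *profile* $\omega\in\Omega=\prod_i M_i$ determines a path from the root, called its *play*, and hence a payoff $u(\omega)\in\mathbb R^P$. It is a *Nash equilibrium* if no player gains by changing any number of their own moves.

We write $|T|$ for the number of nodes and $n\ge1$ for the number of decision nodes. The number of decision nodes in the subtree rooted at $v$ is $n(v)$. The *depth* is the largest number of moves on a path.

A game has *perfect recall* if any two nodes in an information set of a player are preceded by the same sequence of information sets and moves of that player. It is *timeable* [9] if $I$ has a linear order in which every path is strictly increasing.

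**Example 1.** Games of perfect information are timeable. Now let player 0 choose the order in which players 1 and 2 move, and tell those two players nothing. This game has perfect recall but is not timeable (compare [9]). Our lower bounds elaborate on it.

## 3 Open games, copies and width

**Lenses and operators.** A lens $L:(X,S)\to(Y,R)$ consists of maps $\mathsf{get}:X\to Y$ and $\mathsf{put}:X\times R\to S$. The sequential composite $L;L'$ has maps
$$x\mapsto\mathsf{get}'(\mathsf{get}\,x),\qquad (x,r)\mapsto\mathsf{put}(x,\mathsf{put}'(\mathsf{get}\,x,r)).$$
The parallel composite $L\otimes L'$ acts componentwise on products. The *external choice* of finitely many lenses $L_j:(X_j,S_j)\to(Y_j,R)$ has type $(\sum X_j,\sum S_j)\to(\sum Y_j,R)$, with maps
$$(j,x)\mapsto(j,\mathsf{get}_j\,x),\qquad ((j,x),r)\mapsto(j,\mathsf{put}_j(x,r)).$$

**Definition 2.** A *box labelled $i$* is a family $(L_m)_{m\in M_i}$ of lenses of a common type. A *term* is an expression built from lenses and boxes, all between finite sets, using the three operators above.

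A term has *$k$ copies* if each label occurs on at most $k$ boxes. Its *width* is the maximum of $\log\max(|X|,|S|,|Y|,|R|)$ over the types $(X,S)\to(Y,R)$ of its subterms.

This covers two further constructions. A decision with an observation, as in [7], is an external choice of boxes, one for each observation. An internal choice [4] governed by the move $m$ at $i$ is a box $(x_j)_j\mapsto(m,x_m)$ followed by an external choice.

**Translations.** Given $\omega$, substituting $\omega_i$ into every box labelled $i$ turns a term into a lens. This is reparametrisation along $\mathsf{clone}$. A term $A$ is *closed* if it has type $(1,S)\to(1,1)$ with $S\subseteq\mathbb R^P$. Its final coutility is then a function $\mathsf{val}_A:\Omega\to\mathbb R^P$.

Pay out this vector as the reward, group the information sets by player, and attach the Nash product of the players' $\operatorname{argmax}$ selection functions. The result is an open game with agency $\mathcal G_A$. Its equilibria are the Nash equilibria of the normal form game $\mathsf{val}_A$ [4, Section 3].

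**Definition 3.** A closed term $A$ is a *translation* of $T$ if the equilibria of $\mathcal G_A$ are the Nash equilibria of $T$. It is *exact* if $\mathsf{val}_A=u$.

Some restriction on reparametrisation is needed here. The $\mathsf{put}$ map of a general reparametrisation sees the whole profile, so it could compute $u$ by itself.

**Example 4.** Close the arena of [4] with its payoff costate, and restrict utilities to the payoff vectors occurring in $T$. The reward retained at the root equals the final coutility, so we obtain an exact translation. Its width is at most $2\log|T|$, and its number of copies is the size of the largest information set.

At the other extreme, putting all moves on one wire gives an exact translation with one copy and width $\log|\Omega|$.

## 4 Translations with few copies

**Four sweeps from one copy.** A *scanner* consists of an ordering $i_1,\dots,i_e$ of $I$, a finite state set $Q$ with an initial state, transition maps, and an output map $Q\to\mathbb R^P$. It reads a profile in several *sweeps*, alternately in increasing and decreasing order. On reading the move at $i$ it applies a map $Q\times M_i\to Q$, which may depend on the sweep and on $i$.

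**Lemma 5.** *If a scanner computes $u$ in $4k$ sweeps, then $T$ has an exact translation with $k$ copies and width at most $\log|Q|+\log|T|$.*

*Proof.* Write $M=M_{i_j}$, and take maps $\alpha_j,\beta_j,\alpha'_j,\beta'_j:Q\times M\to Q$. Define a box $\mathsf{In}_j$ labelled $i_j$, with parameter $m$, and a lens $\mathsf{Out}_j$ by
$$
\begin{aligned}
\mathsf{In}_j&:(Q,Q)\to(M\times Q,Q),&\mathsf{get}(q)&=(m,\alpha_j(q,m)),&\mathsf{put}(q,r)&=\alpha'_j(r,m),\\
\mathsf{Out}_j&:(M\times Q,Q)\to(Q,Q),&\mathsf{get}(m,q)&=\beta_j(q,m),&\mathsf{put}((m,q),r)&=\beta'_j(r,m).
\end{aligned}
$$
Put $B_{e+1}=\mathsf{id}_{(Q,Q)}$ and
$$B_j=\mathsf{In}_j\,;(\mathsf{id}_{(M,1)}\otimes B_{j+1})\,;\mathsf{Out}_j.$$
The $\mathsf{get}$ map of $B_1$ applies $\alpha_1,\dots,\alpha_e,\beta_e,\dots,\beta_1$ in this order. Its $\mathsf{put}$ map applies $\beta'_1,\dots,\beta'_e,\alpha'_e,\dots,\alpha'_1$ to the incoming utility. So $B_1$ has one copy and performs two sweeps in each direction.

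Compose $k$ such terms sequentially. Let the $h$th perform sweeps $2h-1$ and $2h$ in its $\mathsf{get}$, and sweeps $4k-2h+1$ and $4k-2h+2$ in its $\mathsf{put}$. On the right, attach the lens $(Q,Q)\to(1,1)$ that returns its input. On the left, attach the lens that supplies the initial state and applies the output map. Every interface has at most $|Q|\max_i|M_i|\le|Q||T|$ elements. ∎

**Searching the tree.** The next lemma is a version of the usual separator search in a tree.

**Lemma 6.** *Let $b\ge2$ be an integer and let $v$ lie on the play of $\omega$. By reading $\omega$ once, in any order, and storing at most $b-1$ nodes besides $v$, one can find a node $v'$ on the play with $n(v')\le n(v)/b$.*

*Proof.* If $v$ is a leaf, take $v'=v$. Otherwise call a node $y$ in the subtree of $v$ *heavy* if $n(y)>n(v)/b$. The heavy nodes $z$ without a heavy child have disjoint subtrees, so there are at most $b-1$ of them.

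For each such $z$, consider the path from $v$ to $z$. Say that $\omega$ *exits* at a node of this path if the child it selects there is off the path. It always exits at $z$. Keep as a *record* the child selected at the highest exit seen so far, using the root as a blank value. Records can be updated in any reading order.

At the end, the record of $z$ is the first node of the play after $v$ that is off the path to $z$. Let $v'$ be the first node of the play after $v$ that is not heavy. Every record lies at or above $v'$. The parent of $v'$ is on the path to some $z$, whose record is $v'$. Hence $v'$ is the deepest record. ∎

**Theorem 7.** *For every $k\ge1$, a game $T$ has an exact translation with $k$ copies and width at most*

1. *$2\log|T|$, if $T$ is timeable or has depth at most $4k+1$;*
2. *$(\lfloor n^{1/(4k)}\rfloor+2)\log|T|$, in general;*
3. *$((|P|+1)\,n^{1/(4k+1)}+2)\log|T|$, if $T$ has perfect recall.*

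*Proof.* In each case we describe a scanner that finds the last node of the play, and apply Lemma 5.

(1) The state is a node, initially the root. On reading $\omega_i$, follow that move for as long as the current node belongs to $i$. For a timeable game, one sweep in chronological order suffices. In any game, each sweep advances at least one level until a leaf is reached. If the root's information set comes first, the first sweep advances at least two levels or reaches a leaf.

(2) Take $b=\lfloor n^{1/(4k)}\rfloor+1$ and apply Lemma 6 in every sweep. This uses $|T|^b$ states. Since $b^{4k}>n$, the final node is a leaf.

(3) Take $b=\lfloor n^{1/(4k+1)}\rfloor+1$, and define heavy nodes with $v$ the root. Let $J$ consist of the information sets containing a heavy node, and put $J$ first in the ordering.

While first reading $J$, keep a record for each pair $(z,p)$, where $z$ is a heavy node without a heavy child and $p$ is a player. It stores the child selected at the highest exit *among the nodes of $p$* on the path to $z$. It therefore reveals the moves of $\omega$ at those nodes down to and including that exit, or at all of them if there is no exit.

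We claim that $\omega_i$ is revealed whenever the play meets $i\in J$. Choose a heavy node $y\in i$ and a path to some $z$ through $y$, and let $p$ own $i$. By perfect recall, the earlier information sets and moves of $p$ on the play are those on the path to $y$. So $\omega$ exits at no node of $p$ above $y$, which proves the claim.

Replace the unrevealed moves in $J$ by fixed defaults. The resulting profile $\tilde\omega$ has the same play as $\omega$, and the records determine it on $J$. In particular, they determine the first node of the play that is not heavy. Its subtree has at most $n/b$ decision nodes.

Retain these records. The rest of the first sweep, and each later sweep, now allows an application of Lemma 6 to $\tilde\omega$, with the moves in $J$ supplied by the records. Since $b^{4k+1}>n$, we reach a leaf. There are at most $|T|^{|P|(b-1)+b}$ states. ∎

## 5 Lower bounds for translations

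Fix $k\ge1$ and set
$$K=4k,\qquad \ell=(K+1)^2,\qquad t=8\ell^2k^2+2,\qquad \gamma=\frac1{2(t+1)^k},\qquad D=\lceil3/\gamma^2\rceil.$$

**The games.** The *grid* consists of information sets $(c,a)$, for $c\in\{1,\dots,\ell\}$ and $a\in[N]$, each with moves $[N]$. We call $c$ the *row*. A *route* is a sequence $c_0,\dots,c_K$ of distinct rows.

Given a route, the *chase from $a_j$ at stage $j$* visits $(c_j,a_j)$, where a move $a_{j+1}$ is chosen. It then visits $(c_{j+1},a_{j+1})$, and so on until $a_{K+1}$ has been chosen. The chase *succeeds* if $a_{K+1}=0$.

We also need maps $h_1,\dots,h_D:[N]\to[N]$ with the following standard dispersing property:

$(*)$ if $E,E'\subseteq[N]$ satisfy $|E|\ge\gamma N$ and $|E'|\ge\gamma N/2$, then some $h_d(E)$ meets $E'$.

Uniformly random maps fail for a given pair of sets with probability at most $(1-\gamma/2)^{D\gamma N}\le e^{-3N/2}<4^{-N}$. So suitable maps exist.

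In the games below, player 0 receives 1 if someone stops or a chase succeeds, and 0 otherwise. Any other players always receive 0.

- $\mathsf{Chase}_N$. Player $c$ owns row $c$. At the root, player 0 either stops or chooses a route and $a_0\in[N]$. The chase from $a_0$ at stage 0 follows.
- $\mathsf{Veto}_N$. Players $1,\dots,\ell$ are each given one opportunity to stop, in turn. If none does, $\mathsf{Chase}_N$ is played.
- $\mathsf{List}_N$, for $N>D$. Player 0 is the only player. She either stops or chooses a route and proceeds to $(c_0,0)$. At $(c_0,a)$, move 0 leads to $(c_0,a+1)$ if $a<N-1$. A move $d\in\{1,\dots,D\}$ starts the chase from $h_d(a)$ at stage 1. In all other cases the game ends.

The first two games have perfect recall, since a route visits each row at most once. The depth of $\mathsf{Chase}_N$ is $4k+2$. For fixed $k$, the first two games have $\Theta(N^{4k+1})$ decision nodes and the third has $\Theta(N^{4k})$. All have size polynomial in $N$.

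**From terms to protocols.** In a *protocol*, parties with private inputs speak in a fixed order, given by a word over their names. Each message is a function of the speaker's input and of the public transcript so far.

**Proposition 8.** *Let $N>2\ell k$, and let $A$ be a closed term with $k$ copies and width $w$, over information sets that include the grid. There are sets $E_1,\dots,E_\ell\subseteq[N]$ of size $\mu=\lceil\gamma N\rceil$, and a word $W$ containing each of $1,\dots,\ell$ at most $K$ times, with the following property.*

*Let party $c$ hold the moves at $\{c\}\times E_c$, and fix all remaining moves in any way. Then some protocol with speaking order $W$, and at most $2^{w+1}$ possibilities for each message, has a transcript that determines $\mathsf{val}_A$.*

*Proof.* We cut the syntax tree into regions, show that each region needs to speak at most four times, and give the parties disjoint sets of regions.

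*Regions.* Write every choice as a nest of binary choices. Partial sums are no larger than full sums, so the width does not increase. After composing with an identity, we may assume that the syntax tree is binary and has an operator at its root.

We use a standard clustering of trees (compare [6]). At most $k\ell N$ boxes have labels in the grid. Put $\theta=N/(2\ell k)>1$. Working upwards, mark a node whenever its subtree contains at least $\theta$ grid boxes that are not below an already marked node. This marks at most $2\ell^2k^2$ nodes. Mark also the root and the lowest common ancestors of all pairs of marked nodes. The marked set is now closed under lowest common ancestors. It has at most $4\ell^2k^2+1$ elements, all of them operators.

A *region* is a connected component of the unmarked nodes. Each region hangs from a marked parent, so there are at most $t$ regions. Each contains fewer than $\theta$ grid boxes, because its top node was not marked. At most one marked node has its parent in a given region, since the lowest common ancestor of two such nodes would lie in the region. Thus at most two edges leave a region.

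*Evaluation.* When $A$ is evaluated at a profile, each subterm $B$ receives a state $x_B$, produces a move $y_B$, receives a utility $r_B$ and produces a coutility $s_B$. Set all four to $\bot$ if $B$ is in a branch that is not taken. Each value has at most $2^w+1\le2^{w+1}$ possibilities.

Place these four values on the edge above $B$, adding an edge above the root. The node $B$ computes $y_B$ and $s_B$, and its parent computes $x_B$ and $r_B$. At the root, $x_B$ and $r_B$ are constants.

Order the values as follows. First traverse the tree depth first from left to right, listing $x_B$ on entering $B$ and $y_B$ on leaving it. Then traverse it from right to left, listing $r_B$ on entering and $s_B$ on leaving. This order does not depend on the profile. By the formulas of Section 3, each node computes its values from earlier values on its incident edges, together with its move if it is a box.

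Call a value *public* if its edge is incident to a marked node. In particular, $\mathsf{val}_A$ is public. A marked node computes its values from earlier public values alone. By induction along the order, every value computed in a region is a function of earlier public values and of the moves at the boxes in that region. A region computes two values on each edge leaving it, and hence at most four public values.

*Parties.* The *pattern* of a grid information set is the set of regions containing its boxes. It has at most $k$ elements, so there are at most $(t+1)^k$ patterns.

We choose pairwise disjoint patterns $F_1,\dots,F_\ell$ in turn. When we reach row $c$, the regions already used contain fewer than $\ell k\theta=N/2$ grid boxes. So at least $N/2$ information sets of row $c$ avoid those regions, and at least $\gamma N$ of these share a pattern $F_c$. Let $E_c$ index $\mu$ of them.

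Once the remaining moves are fixed, the only unfixed moves in the regions of $F_c$ belong to party $c$. Let that party announce the public values computed by those regions, of which there are at most $4k$. Every other public value is a function of earlier public values. The evaluation order therefore gives the required word and protocol. ∎

**Pointer chasing.** The following adversary argument is of the kind used in [10, 11]. We include it because we need a particular form.

**Lemma 9.** *Let $Z_1,\dots,Z_K$ have size $\mu$, let $Z_{K+1}=\{0,1\}$, and let $H\subseteq Z_1$ have more than $\mu/2$ elements. Party 0 holds $a_1\in H$, and party $j\ge1$ holds a map $f_j:Z_j\to Z_{j+1}$.*

*Suppose the speaking order of a protocol splits into consecutive blocks $0,\dots,K$, with party $j$ silent in block $j$. Suppose also that, for each party, the product of the sizes of its message alphabets is less than $2^{\mu/2}$. Then the transcript does not always determine $f_K(\cdots f_1(a_1))$.*

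*Proof.* We maintain a nonempty set of surviving inputs for each party, such that all combinations give the same transcript so far. When a party speaks, we keep those of its inputs that give the most frequent message. At the end of block $j<K$ we will also fix the input of party $j$.

Call $a\in Z_j$ *free* if $f_j(a)$ takes more than $|Z_{j+1}|/2$ values on the surviving inputs. Until its input is fixed, party $j$ retains a fraction greater than $2^{-\mu/2}$ of all maps. If $g$ arguments are not free, this fraction is at most $2^{-g}$. Hence more than $\mu/2$ arguments are free.

At the end of block 0, party 0 has not spoken, so all of $H$ survives. Fix an $a_1\in H$ that is free.

Inductively, suppose $a_j$ is free at the start of block $j$. It is still free at the end, because party $j$ is silent. If $j<K$, then $f_j(a_j)$ has more than $\mu/2$ possible values. One of them, $a_{j+1}$, is therefore free for party $j+1$. Fix a surviving $f_j$ with $f_j(a_j)=a_{j+1}$.

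At the end of block $K$, both values of $f_K(a_K)$ survive with the same transcript. ∎

**Theorem 10.** *Let $N>2\ell k$, and let $A$ be a term with $k$ copies and width $w$. Suppose that $A$ is*

1. *an exact translation of $\mathsf{Chase}_N$, or a translation of the game obtained from it by merging all players into player 0; or*
2. *a translation of $\mathsf{List}_N$, where $N>D$; or*
3. *a translation of $\mathsf{Veto}_N$.*

*Then*
$$w+1\ \ge\ \frac{\gamma N}{2K(\ell+2)}.$$

*Proof.* Take $E_1,\dots,E_\ell$ and $W$ from Proposition 8. The word $W$ has length at most $K(K+1)^2$. Cut it into blocks $0,\dots,K$, each of length at most $K(K+1)$. Choose a row $c_j$ that is absent from block $j$ and different from $c_0,\dots,c_{j-1}$. This excludes at most $K(K+1)+K<\ell$ rows, so we obtain a route.

Put $Z_j=E_{c_j}$ for $1\le j\le K$. We encode each input of Lemma 9 as a profile $\omega$ in which nobody stops and player 0 chooses this route. For $1\le j\le K$ and $a\in Z_j$, the move at $(c_j,a)$ is $f_j(a)$. The input $a_1$ is encoded as follows.

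- In cases (1) and (3), player 0 chooses a fixed $a_0\in E_{c_0}$. We take $H=Z_1$ and let the move at $(c_0,a_0)$ be $a_1$.
- In case (2), we take $H=Z_1\cap\bigcup_d h_d(E_{c_0})$. By $(*)$, we have $|Z_1\setminus H|<\gamma N/2\le\mu/2$. For each $a_1\in H$, select $a\in E_{c_0}$ and $d$ with $h_d(a)=a_1$, and let the move at $(c_0,a)$ be $d$.

All other grid moves are 0. In every case, player 0 receives 1 exactly when $f_K(\cdots f_1(a_1))=0$. She could also obtain 1 by stopping, and the other players are indifferent. So this happens exactly when $\omega$ is a Nash equilibrium.

We claim that this condition is determined by at most $\ell+2$ evaluations of $A$. For an exact translation, $\mathsf{val}_A(\omega)$ suffices. It also suffices in a one-player game, where $\omega$ is an equilibrium exactly when $\mathsf{val}_A(\omega)$ equals the constant $\max\mathsf{val}_A$.

In case (3), for $p\in\{0,\dots,\ell\}$, let $\omega^p$ be $\omega$ changed so that player $p$ stops. This is a Nash equilibrium of $\mathsf{Veto}_N$, and hence an equilibrium of $\mathcal G_A$. Therefore $\mathsf{val}_A(\omega^p)_p$ is the largest reward that $p$ can obtain against the other players' strategies in $\omega$. It follows that
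$$\omega\text{ is an equilibrium}\iff \mathsf{val}_A(\omega)_p=\mathsf{val}_A(\omega^p)_p\ \text{ for all }p.$$
This proves the claim.

The profiles used differ only in fixed moves outside the grid. Proposition 8 gives a protocol for each, all with speaking order $W$. Run them together, sending tuples of messages. Parties outside the route have fixed inputs and can be omitted. Renaming party $c_j$ as $j$, we obtain a protocol that determines $f_K(\cdots f_1(a_1))$, with party $j$ silent in block $j$.

For each party, the product of the alphabet sizes is at most $2^{K(\ell+2)(w+1)}$. Lemma 9 forces $K(\ell+2)(w+1)\ge\mu/2\ge\gamma N/2$. ∎

**Consequences.** For fixed $k$, each case of Theorem 10 matches the corresponding case of Theorem 7. The first gives games of depth $4k+2$ that need width $\Omega(n^{1/(4k+1)})$. The second gives $\Omega(n^{1/(4k)})$. The third gives $\Omega(n^{1/(4k+1)})$ under perfect recall with $(4k+1)^2+1$ players, and further players without moves can be added freely.

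The constants are explicit, so we can also let $k$ grow.

**Corollary 11.** *Every game has an exact translation with $\lfloor\frac14\log n\rfloor+1$ copies and width at most $3\log|T|$. There is a sequence of games with perfect recall, with a growing number of players, for which translations of width $(\log|T|)^{O(1)}$ need $\Omega(\sqrt{\log|T|/\log\log|T|})$ copies.*

*Proof.* The first statement is Theorem 7(2) with $n^{1/(4k)}<2$.

For the second, let $T_k$ be $\mathsf{Veto}_N$ with the parameters belonging to $k$ and with $N=2^{k+1}K(\ell+2)/\gamma$. Then $\log N=\Theta(k\log k)$ and $\log|T_k|=\Theta(k^2\log k)$. By Theorem 10, a translation with $k$ copies has width at least $2^k-1$. This eventually exceeds every fixed power of $\log|T_k|$. So more than $k$ copies are needed, and $k=\Theta(\sqrt{\log|T_k|/\log\log|T_k|})$. ∎

## 6 Concluding remarks and future work

The cloning step of [4] can be removed for timeable games, and reduced to logarithmically many copies for all games, while keeping logarithmic width. Within the class of terms studied here it cannot be removed in general. Without it, some games with perfect recall need an interface with $2^{\Omega(n^{1/5})}$ elements, even if only their equilibria are to be preserved.

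The lower bounds rely on lenses being deterministic, as they are in [4]. Suppose instead that an arena may toss coins and that players maximise expected reward. The arena can then draw a leaf uniformly, check in one sweep whether the profile reaches it, and pay its payoff if so and zero otherwise. The expected reward is a positive multiple of $u$. A meaningful probabilistic version of our question would therefore have to preserve more, for instance the distribution of outcomes.

Two questions remain in the deterministic setting. One is to close the gap in Corollary 11. The other is to find the exponent for two-player games with perfect recall, since our matching examples use a number of players that grows with $k$.
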